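\documentclass[amsmath,amssymb,prb]{revtex4}
\begin{document}
\title{On the exact statistics of resonances and resonant states in
one-dimensional reflection from a white-noise half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the complex resonances of the one-dimensional Schr\"odinger
operator with a Gaussian white-noise potential on a half-line, attached to a
single clean lead, form a Pfaffian point process. The kernel is built from
single integrals of Airy functions, and is exact for every energy, disorder
strength and strength of a point barrier at the contact. For the same model we
obtain all moments of the reflection amplitude at several complex energies,
the diagonal and off-diagonal overlap correlators of the resonant states, and
the distribution of the Petermann factor.
\end{abstract}
\maketitle

Exact results on correlations of scattering resonances, and on the
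non-orthogonality of the associated states, come mostly from random matrix
models of ergodic systems. When time-reversal invariance is broken, the
resonances of such models are determinantal \cite{FK}. Fyodorov and Mehlig
\cite{FM} related the overlap matrix of Ref.~\onlinecite{CM} to the residues of
the scattering matrix, and computed its diagonal and off-diagonal correlators
for one open channel. The diagonal overlaps are the Petermann factors of laser
theory \cite{Schom}, and their single-channel distribution was found in
Ref.~\onlinecite{FO}.

The same questions arise for media in which waves are Anderson localised,
where those models do not apply. The standard example is the white-noise
potential of Frisch, Lloyd and Halperin \cite{FL}. We attach it to a lead and
consider
\begin{equation}\label{model}
-\psi''+\left[U\,{\bf 1}_{x<0}+h\,\delta(x)+X'(x)\,{\bf 1}_{x>0}\right]\psi=E\psi .
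\end{equation}
Here $X/\sqrt2$ is a standard Brownian motion, so that
$\langle X'(x)X'(y)\rangle=2\delta(x-y)$. Any other disorder strength reduces
to this one by a change of the unit of length. The potential $U$ in the lead
and the barrier strength $h$ are arbitrary real numbers. Brackets denote the
disorder average and $^*$ denotes complex conjugation.

For non-real $E$ there is, up to a factor, one solution that is square
integrable at $+\infty$. Let $m(E)=\psi'(0+)/\psi(0)$ be its logarithmic
derivative. With $E=U-p^2$, this solution is proportional to
$e^{-px}+r(p)e^{px}$ in the lead, where
\begin{equation}\label{r}
r(p)=\frac{p+m(E)-h}{p-m(E)+h},\qquad r(p^*)=r(p)^*,\qquad r(-p)=1/r(p).
\end{equation}
The reflection amplitude is $r(p)$, regarded as a function of the wave number
$ip$. Let $Q$ be the open first quadrant and $D=Q\cup Q^*$. Since
$\mbox{Im}\,m$ has the sign of $\mbox{Im}\,E$, the function $r$ is analytic
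in $D$, with
\begin{equation}\label{bound}
|r(p)|\le 1+2|p|/|\mbox{Im}\,p|,\qquad p\in D .
\end{equation}
The {\em resonances} are the zeros $\zeta_j$ of $r$ in $Q$. We write points of
$Q$ as $z=\gamma+ik$. At a zero $z$ the wave $e^{-zx}$ in the lead is purely
outgoing, the reflection amplitude has a pole at the wave number $k-i\gamma$,
and the complex energy $U-z^2$ has width $\Gamma=4k\gamma$. As shown below,
these points are the limits of the resonances of long finite samples. Bound and
antibound states, for which $p$ is real, are not counted.

Work on resonances of localised systems has concentrated on their mean density.
Its $1/\Gamma$ behaviour at small widths is discussed in
Refs.~\onlinecite{TF,KS}. For the white-noise half-line, Feinberg \cite{Fein}
expressed the density through the distribution of $m(E)$. Explicit crossover
formulas are known for weak disorder \cite{FMe}, and for thick wires within the
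$\sigma$-model \cite{FST}. Fyodorov \cite{F26} recently found the stationary
distribution of the logarithmic derivative at one complex energy, for any
number of channels, and announced applications to the resonance density. On the
rigorous side, Klopp \cite{Klopp} proved that the exponentially narrow
resonances of a long disordered chain have Poisson statistics. We are not aware
of earlier exact expressions, at finite disorder, for the correlations of the
resonances of (\ref{model}) or for the overlaps of its resonant states.

To define the overlaps, let $\psi_j$ be the state belonging to $\zeta_j$, with
$\psi_j(0)=1$. We put
\begin{equation}\label{overlap}
{\cal O}_{jl}=\frac{\left(\int_0^\infty\psi_j\psi_l^*\,dx\right)^2}{N_jN_l^*},
\qquad N_j=\int_0^\infty\psi_j^2\,dx-\frac1{2\zeta_j}.
\end{equation}
The numerator is the squared overlap inside the medium. The quantity $N_j$ is
the usual norm of a resonant state \cite{Zel}, whose last term is the
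regularised contribution of the lead. As in Refs.~\onlinecite{CM,FM}, we
consider
\begin{equation}\label{corr}
O(z)=\Big\langle\sum_j{\cal O}_{jj}\,\delta(z-\zeta_j)\Big\rangle,\qquad
O(z_1,z_2)=\Big\langle\sum_{j\ne l}{\cal O}_{jl}\,
\delta(z_1-\zeta_j)\,\delta(z_2-\zeta_l)\Big\rangle,
\end{equation}
together with the $n$-point correlation functions $R_n(z_1,\ldots,z_n)$ of the
resonances. All densities and $\delta$-functions of complex arguments refer to
area measure.

In this paper we compute these quantities exactly, for all real $h$ and $U$.
The answers involve the Airy combination
\begin{equation}\label{Airy}
{\cal A}(E)=\mbox{Bi}(-E)\pm i\,\mbox{Ai}(-E)\quad\mbox{for }\pm\mbox{Im}\,E>0,
\qquad \Omega={\cal A}'/{\cal A},
\end{equation}
and, with $g=h^2+U$, the functions
\begin{equation}\label{alpha}
\alpha(p)=e^{2p^3/3-gp}{\cal A}(U-p^2),\qquad
\ell(p)=\frac{\alpha'(p)}{\alpha(p)}=2p^2-g-2p\,\Omega(U-p^2),\qquad
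w(z)=\frac{2}{\pi^2|\alpha(-z)|^2}.
\end{equation}
For $p,p'\in D$ define
\begin{align}
\phi_\pm(p)&=\frac{p}{\alpha(p)}\int_\infty^p\alpha(q)
\left[\pm\Big(\frac1{q^2}+\frac gq\Big)-2h\right]dq,\label{phi}\\
K(p,p')&=\frac{2p}{\alpha(p)}\int_\infty^p\alpha(q)
\left[\frac{\ell(-p')}{q+p'}-\frac1{(q+p')^2}\right]dq+\phi_-(p)\,\phi_+(p').
\label{K}
\end{align}
The path lies in the quadrant containing $p$ and comes from infinity along the
ray $\arg q=\pm\pi/3$. On that ray $\ln|\alpha(q)|=-\frac43|q|^3+O(|q|)$.

Our first result is a Wick theorem for the reflection amplitude. The kernel $K$
is antisymmetric, and for even $n$ and any $p_1,\ldots,p_n\in D$,
\begin{equation}\label{res1}
\prod_{a<b}\frac{p_a-p_b}{p_a+p_b}\;\big\langle r(p_1)\cdots r(p_n)\big\rangle
=\mbox{Pf}\,\big[K(p_a,p_b)\big]_{a,b=1}^{n}.
\end{equation}
For odd $n$ the same holds with the matrix bordered antisymmetrically by a last
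column $\phi_+(p_a)$. In particular $\langle r(p)\rangle=\phi_+(p)$.

Our main result is that the resonances are almost surely simple and form a
Pfaffian point process on $Q$. For every $n$,
\begin{equation}\label{res2}
R_n(z_1,\ldots,z_n)=(-i)^n\prod_{j=1}^n w(z_j)\;\,
\mbox{Pf}\begin{bmatrix}K(z_j,z_l)&K(z_j,z_l^*)\\
K(z_j^*,z_l)&K(z_j^*,z_l^*)\end{bmatrix}_{j,l=1}^n ,
\end{equation}
and these functions determine the law of the process. Pfaffian correlations are
known for the zeros of the power series with independent standard real Gaussian
coefficients \cite{MS}. The amplitude $r$, however, is Gaussian only in the
Born approximation, while (\ref{res1}) and (\ref{res2}) include multiple
scattering to all orders.

For $n=1$ the two formulas say that the resonance density is an explicit
multiple of the mean reflection coefficient at the same complex energy:
\begin{equation}\label{dens}
R_1(z)=\frac k\gamma\,w(z)\,\big\langle|r(z)|^2\big\rangle .
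\end{equation}
This allows a check. As $\gamma\to0$ the last factor tends to one, by
Eq.~(\ref{one}) below. The number of narrow resonances per unit energy and per
unit of $\ln\Gamma$ therefore tends to
\begin{equation}\label{nu}
\nu(E)=\frac1{\pi^2\,[\mbox{Ai}^2(-E)+\mbox{Bi}^2(-E)]},\qquad E=U+k^2 .
\end{equation}
This is the integrated density of states of the medium \cite{FL}. The Lyapunov
exponent is $-\mbox{Re}\,\Omega=\nu'/2\nu$, so (\ref{nu}) also equals the
density of states divided by twice the Lyapunov exponent. That is the value
expected from exponential localisation.

For the overlap correlators we find
\begin{equation}\label{res3}
O(z)=\frac{|z|^2}{k\gamma}\,w(z),\qquad
O(z_1,z_2)=\frac{4z_1z_2^*}{z_1^2-z_2^{*2}}\;w(z_1)\,w(z_2)\,K(z_1^*,z_2).
\end{equation}
These are the counterparts, for a localised medium, of the two correlators of
Ref.~\onlinecite{FM}. The fluctuations of the Petermann factor are given by
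\begin{equation}\label{res4}
\Big\langle\sum_jG({\cal O}_{jj})\,\delta(z-\zeta_j)\Big\rangle
=\frac k\gamma\,w(z)\,\Big\langle|r(z)|^2\,
G\Big(\frac{|z|^2}{k^2|r(z)|^2}\Big)\Big\rangle
\end{equation}
for any measurable $G\ge0$. The last average is a double integral against the
density of $m(E)$. For $E=\varepsilon+i\eta$ with $\eta>0$, this density at the
point $u+iv$, $v>0$, is
\begin{equation}\label{one}
P(u+iv)=\frac{\eta\,e^{-H}}{\pi^2|{\cal A}(E)|^2\,v^2},\qquad
H=y\Big(u+\frac y2\Big)^2+\frac{y^3}{12}+\varepsilon y+\frac{\eta^2}y,\qquad
y=\frac\eta v .
\end{equation}
The case $\eta<0$ follows by conjugation. The one-energy law is not new
\cite{F26}; we rederive it below in our normalisation. By (\ref{res4}), the
joint density of $\zeta_j=z$ and ${\cal O}_{jj}=t$ is asymptotic to
$4\pi w(z)^2|z|^6k^{-4}\,t^{-3}$ as $t\to\infty$. The cubic tail of the ergodic
case \cite{FO} thus survives localisation.

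Equations (\ref{res3}) and (\ref{res4}) are special cases of a formula that
gives the joint law of any finite block of the overlap matrix. Put
\begin{equation}\label{B}
B_z(p)=\frac{(p-z)(p-z^*)}{(p+z)(p+z^*)},\qquad B=B_{z_1}\cdots B_{z_n}.
\end{equation}
For every non-negative measurable function $G$ of $n$ points and of the
function $r$,
\begin{equation}\label{res5}
\Big\langle\sum G(\zeta_{j_1},\ldots,\zeta_{j_n};r)\Big\rangle
=\int_{Q^n}\prod_j\frac{k_j}{\gamma_j}w(z_j)\,d^2z_j\prod_{j<l}|B_{z_j}(z_l)|^2\;
\Big\langle G(z_1,\ldots,z_n;Br)\prod_j|r(z_j)|^2\Big\rangle,
\end{equation}
where the sum runs over ordered $n$-tuples of distinct resonances.

The law so described is also a universal limit. Replace $X$ by random real
continuous functions $X_N$ that converge to $X$ in law, uniformly on bounded
intervals, and close the sample by a hard wall at $x=L_N\to\infty$. Then the
resonances in $Q$ converge locally in law, jointly with their overlaps, to
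those of (\ref{model}). This covers long white-noise samples, and suitably
rescaled weak random potentials whose primitive obeys a functional central
limit theorem. We do not claim that the averages (\ref{corr}) converge under
this assumption alone.

The rest of the article contains the proofs. The idea is that the joint law of
$m$ at several energies obeys two integration-by-parts identities. Together
they give a first-order differential equation for $\langle r(p)\,\Phi\rangle$,
where $\Phi$ is a product of other reflection amplitudes. Its source term is
rational in $p$, and its partial fraction expansion produces the row expansion
of a Pfaffian. The same equation shows that $r$, conditioned to vanish at $z$,
has the law of $B_zr$. A property of this kind was used by Peres and Vir\'ag
\cite{PV} for Gaussian power series. The factors in (\ref{res1}) and (\ref{B})
were suggested by Kozhan's joint density of resonances for a Gaussian matrix
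coupled to a lattice lead \cite{Kozhan}.

We begin with the construction of $m$. On $x>0$, Eq.~(\ref{model}) means the
system
\begin{equation}\label{system}
\psi'=X\psi+\chi,\qquad \chi'=-(X^2+E)\psi-X\chi,
\end{equation}
to which Weyl's theory applies \cite{EGNT}. Let $\mbox{Im}\,E>0$. As
$\psi'(L)/\psi(L)$ ranges over the closed upper half-plane, including $\infty$,
the value $\psi'(0+)/\psi(0)$ fills a disc in the upper half-plane. These discs
are nested, and they shrink to a point $m(E)$ as $L\to\infty$ unless all
solutions are square integrable.

The latter alternative has probability zero. Almost surely there are infinitely
many intervals $[j,j+1]$ on which $|X-X(j)|\le1$. On such an interval the
system, written with $X-X(j)$, has bounded coefficients. Hence
$\int_j^{j+1}|\psi|^2\ge c\,(|\psi(j)|^2+|\psi'(j)|^2)$ with $c=c(E)>0$, and two
solutions with unit Wronskian cannot both be square integrable.

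For the decaying solutions with $\psi(0)=1$, Green's identity gives
$\int_0^\infty\psi_E\psi_{E'}=[m(E)-m(E')]/(E-E')$. At a resonance
$m=h-\zeta_j$. It follows that
$\int_0^\infty\psi_j\psi_l^*=1/(\zeta_j+\zeta_l^*)$ and $N_j=-r'(\zeta_j)$, so
\begin{equation}\label{residue}
{\cal O}_{jl}=\frac1{(\zeta_j+\zeta_l^*)^2\,r'(\zeta_j)\,r'(\zeta_l)^*}.
\end{equation}
This is the relation between overlaps and residues of Ref.~\onlinecite{FM},
with wave numbers in place of energies. It holds for finite samples too.

The statement on universality follows from these facts. By Skorokhod's
representation we may assume that $X_N\to X$ almost surely. For fixed $L$ the
Weyl disc depends continuously on $X$ restricted to $[0,L]$, and the disc of
$X_N$ contains $m_N(E)$ once $L_N\ge L$. Hence $m_N\to m$, and by (\ref{bound})
$r_N\to r$ locally uniformly in $Q$. The zeros of $r$ are shown below to be
simple, so Hurwitz's theorem and (\ref{residue}) give the claim.

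We now determine the joint law of $m_a=m(E_a)$ for distinct $E_1,\ldots,E_n$ in
the upper half-plane. Extend the lists by $E_{n+a}=E_a^*$ and $m_{n+a}=m_a^*$,
and introduce Fourier variables with $t_{n+a}=-t_a^*$. Derivatives in complex
variables are Wirtinger derivatives, and $\partial_a=\partial/\partial m_a$.
Put $T=\sum_at_a$, and define $\lambda_1,\ldots,\lambda_{2n}$ by
\begin{equation}\label{roots}
f(\lambda)=\sum_{a=1}^{2n}\frac{t_a}{\lambda-E_a},\qquad
1-f(\lambda)=\prod_{a=1}^{2n}\frac{\lambda-\lambda_a}{\lambda-E_a}.
\end{equation}
Since $f$ is imaginary on the real axis, no $\lambda_a$ is real. By continuity
from $t=0$ we can label the roots so that $\lambda_a$ and $E_a$ lie in the same
half-plane. We claim that
\begin{equation}\label{char}
\Big\langle\exp\sum_at_am_a\Big\rangle=\varphi(t),\qquad
\varphi(t):=\prod_{a=1}^{2n}\frac{{\cal A}(\lambda_a)}{{\cal A}(E_a)}.
\end{equation}
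We first construct a law with characteristic function $\varphi$, then derive
the two identities for it, and finally identify it with the law of the $m_a$.

In the upper half-plane
${\cal A}(E)=2e^{i\pi/6}\mbox{Ai}(e^{-i\pi/3}E)$. This function has no zeros
there or on the real axis, and $\Omega=O(|E|^{1/2})$ at infinity. The Airy
Wronskian gives $\mbox{Im}\,\Omega(\lambda+i0)=\pi\nu(\lambda)$. By Cauchy's
formula there is a real $c_0$ such that
\begin{equation}\label{herg}
\Omega(E)=c_0+\int\Big(\frac1{\lambda-E}-\frac\lambda{1+\lambda^2}\Big)
\nu(\lambda)\,d\lambda .
\end{equation}
Let $\Lambda$ be the random measure on the line whose values on disjoint sets
are independent, $\Lambda(I)$ being gamma distributed with shape $\int_I\nu$
and unit scale. Set
\[
\hat m(E)=\Omega(E)+\int\frac{\Lambda(d\lambda)-\nu(\lambda)\,d\lambda}{\lambda-E}.
\]
This choice is suggested by the spectral measures of tridiagonal ensembles at
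high temperature \cite{DS}, and the next computation is of the kind used for
means of Dirichlet processes \cite{CR}. The integral converges in mean square,
because $\nu(\lambda)=O(1+|\lambda|^{1/2})$. The function $\hat m$ is analytic,
and $\mbox{Im}\,\hat m=\mbox{Im}\,E\int|\lambda-E|^{-2}\Lambda(d\lambda)$. All
cumulants of $\hat m$ and of its derivatives are finite and locally bounded
in $E$. The L\'evy--Khintchine formula and (\ref{herg}) give
\begin{equation}\label{LK}
\ln\Big\langle\exp\sum_at_a\hat m(E_a)\Big\rangle
=c_0T-\int\Big[\ln(1-f(\lambda))+\frac{T\lambda}{1+\lambda^2}\Big]
\nu(\lambda)\,d\lambda .
\end{equation}
Integrating (\ref{herg}) from $E_a$ to $\lambda_a$, summing over $a$ and using
$\sum_a(\lambda_a-E_a)=T$ gives the same expression. Thus $\varphi$ is the
characteristic function of the $\hat m(E_a)$.

This law has a very regular density. For any bounded interval $I$,
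Eq.~(\ref{LK}) yields
\[
|\varphi(t)|=\exp\Big[-\frac12\int\ln(1+|f|^2)\,\nu\,d\lambda\Big]
\le\exp\Big[-\int_I\ln|f|\,\nu\,d\lambda\Big]\le C_I\,|t|^{-\int_I\nu}.
\]
The last step holds because, for $|t|=1$, the numerator of $f$ ranges over a
compact set of non-zero polynomials. The constant is locally uniform in the
distinct energies. Since $\int\nu=\infty$, $\varphi$ decays faster than any
power of $|t|$. Its derivatives in $t$ and $E$ grow at most polynomially, by
the moment bounds. The Landau--Kolmogorov interpolation inequality on balls of
fixed radius then shows that they also decay faster than any power. The law
therefore has a Schwartz density $P$ on $\mathbb C^n$, and $P$ depends smoothly
on the energies in the Schwartz topology. So $\langle F\rangle=\int FP$ makes
sense for every tempered distribution $F$ of $m_1,\ldots,m_n$.

The two identities state that, for every such $F$ and every index
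$c=1,\ldots,2n$,
\begin{align}
\frac{\partial}{\partial E_c}\langle F\rangle
&=\Big\langle\big(m_c-\Omega(E_c)\big)F
-\sum_{a\ne c}\frac{m_a-m_c}{E_a-E_c}\,\partial_aF\Big\rangle,\label{I1}\\
0&=\Big\langle(m_c^2+E_c)F+\partial_cF
+\sum_{a\ne c}\Big[1+\frac{(m_a-m_c)^2}{E_a-E_c}\Big]\partial_aF\Big\rangle.
\label{I2}
\end{align}
They are linear differential equations for $P$, so it suffices to check them
for $F=\exp\sum_at_am_a$. Put $Z=\prod_a{\cal A}(\lambda_a)$ and
$D_a=\partial/\partial t_a$. Locally $Z$ extends analytically to independent
values of all the $t_a$ and $E_a$. We must show that
\begin{equation}\label{FT}
\Big[\frac\partial{\partial E_c}-D_c+\sum_{a\ne c}\frac{t_a(D_a-D_c)}{E_a-E_c}\Big]Z=0,
\qquad {\cal M}Z=-(E_c+T)Z,\qquad
{\cal M}:=D_c^2+\sum_{a\ne c}\frac{t_a(D_a-D_c)^2}{E_a-E_c}.
\end{equation}
The first operator is a vector field that maps $1-f$ to $(1-f)/(\lambda-E_c)$.
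It therefore annihilates the polynomial
$(1-f)\prod_a(\lambda-E_a)=\prod_a(\lambda-\lambda_a)$, and hence also $Z$.

The second equation is a separation of variables in Jacobi's elliptic
coordinates \cite{Moser}. By continuity we may assume that all $t_a\neq0$ and
that the roots are simple. They are then the zeros of
\[
S(\lambda)=(\lambda-E_c)(1-f(\lambda))
=\lambda-E_c-T-\sum_{a\ne c}\frac{t_a(E_a-E_c)}{\lambda-E_a}.
\]
Write ${\cal M}(YY')=Y{\cal M}Y'+Y'{\cal M}Y+2[Y,Y']$ for functions $Y,Y'$ of
$t$. Direct differentiation gives
\[
{\cal M}S(\lambda)=0,\qquad
[S(\lambda),S(\lambda')]=\frac{S(\lambda)-S(\lambda')}{\lambda-\lambda'}.
\]
Differentiating $S(\lambda_a)=0$ once, we obtain
$[\lambda_a,\lambda_b]=\delta_{ab}/S'(\lambda_a)$, and
$[S'(\lambda),\lambda_a]=-S''/2S'$ at $\lambda=\lambda_a$. Applying ${\cal M}$
to $S(\lambda_a)=0$ gives
\[
S'\,{\cal M}\lambda_a+2[S'(\lambda),\lambda_a]+S''\,[\lambda_a,\lambda_a]=0
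\qquad\mbox{at }\lambda=\lambda_a,
\]
so ${\cal M}\lambda_a=0$. Since ${\cal A}''(\lambda)=-\lambda{\cal A}(\lambda)$,
it follows that ${\cal M}Z=-Z\sum_a\lambda_a/S'(\lambda_a)$. The last sum is
the coefficient of $1/\lambda$ in the expansion of $\lambda/S(\lambda)$ at
infinity, which is $E_c+T$. This proves (\ref{FT}).

To identify the law, take $F=\partial_cF_0$ in (\ref{I2}), with $F_0$ smooth
and compactly supported, and sum over $c$. The terms containing
$(m_a-m_c)^2/(E_a-E_c)$ cancel by antisymmetry. What remains is
\[
\langle{\cal L}F_0\rangle=0,\qquad
{\cal L}=\Big(\sum_a\partial_a\Big)^2+\sum_a(m_a^2+E_a)\,\partial_a .
\]
The operator ${\cal L}$ generates the Riccati diffusion obeyed by $\psi'/\psi$
at the energies $E_a$ as $x$ decreases. This diffusion stays in the product of
upper half-planes for all times. By Echeverr\'{\i}a's theorem \cite{EK}, a
probability measure with $\langle{\cal L}F_0\rangle=0$ for all such $F_0$ is
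invariant, provided the diffusion has smooth coefficients and does not explode.
Start the diffusion with the law $P$ at $x=L$. Its values at $x=0$ have the law
$P$, and they lie in the Weyl discs, which shrink to the points $m(E_a)$. This
proves (\ref{char}). Consequently (\ref{I1}) and (\ref{I2}) hold for the
model (\ref{model}).

For a single energy, (\ref{I2}) reads
\[
(m^2+E)P=\partial_uP-\frac i\eta\,(\partial_u+i\partial_v)(v^2P).
\]
Its real and imaginary parts determine the gradient of $v^2P$. They give
$v^2P\propto e^{-H}$, where in the variables $(u,y)$
\[
\partial_uH=2uy+y^2,\qquad
\partial_yH=(u+y)^2+\varepsilon-\eta^2/y^2 .
\]
This is the function $H$ of (\ref{one}). Thus $P=\eta e^{-H}/({\cal N}v^2)$
with
\[
{\cal N}=\sqrt\pi\int_0^\infty y^{-1/2}
e^{-y^3/12-\varepsilon y-\eta^2/y}\,dy .
\]
Since $\langle u\rangle=-\langle y\rangle/2$, we have
$\partial\ln{\cal N}/\partial E=\langle m\rangle$, and this equals $\Omega(E)$
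by (\ref{I1}) with $F=1$. So ${\cal N}/|{\cal A}|^2$ is constant. As
$\eta\to0$ the integral becomes the classical representation \cite{FL} of
$\pi^2[\mbox{Ai}^2(-\varepsilon)+\mbox{Bi}^2(-\varepsilon)]$, which proves
(\ref{one}).

By (\ref{r}) and the regularity of $P$, the values of $r$ at distinct points of
$Q$ have a joint density $\rho$. It is continuous in the values and in the
points, and locally uniformly bounded. We need its value at zero for one point.
We have $\delta(r(z))=4|z|^2\delta(m-h+z)$. Substituting $u=h-\gamma$, $v=k$,
$\eta=2k\gamma$ and $\varepsilon=U+k^2-\gamma^2$ in (\ref{one}) gives
$H=2g\gamma+4\gamma k^2-\frac43\gamma^3$, and therefore
\begin{equation}\label{zero}
\big\langle\delta(r(z))\big\rangle=\frac{4\gamma|z|^2}{k}\,w(z).
\end{equation}

We turn to the differential equation. Let
\[
\Phi=\Phi_*\,r(p_1)\cdots r(p_n),\qquad\mbox{where}\quad
\Phi_*=1\quad\mbox{or}\quad\Phi_*=\delta(r(z)).
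\]
Assume for now that no two of $p,p_1,\ldots,p_n\in D$ and $z\in Q$ are equal or
conjugate. We relabel the variables so that $m_0$ belongs to $E_0=U-p^2$ and
$m_a$ to $E_a=U-p_a^2$, and we write $\mu_a=m_a-h$. In the second case $\Phi$
also depends on $m(U-z^2)$ and on its conjugate. We give these two variables
the labels $p_{n+1}=-z$ and $p_{n+2}=-z^*$. Then, for every label $a\ge1$,
\begin{equation}\label{eigen}
(\mu_a^2-p_a^2)\,\partial_a\Phi=-2p_a\Phi .
\end{equation}
For a factor $r(p_a)$ this follows from (\ref{r}). For the $\delta$-function,
which is supported at $\mu_a=p_a$, it follows by differentiating
$(\mu_a^2-p_a^2)\Phi_*=0$.

Below, sums and products over $a$ run over all labels $a\ge1$ unless limits are
shown. The remaining conjugate variables do not contribute to (\ref{I1}) and
(\ref{I2}), because the factors $r$ are analytic near the support of $P$. Their
poles are at a positive distance from that support, so they can be cut off
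smoothly and the identities apply. Put
\[
\theta=p-\mu_0,\qquad r(p)=\frac{2p}\theta-1,\qquad
s(p)=\prod_a\frac{p-p_a}{p+p_a},\qquad
\frac{s'}{s}=\sum_a\frac{2p_a}{p^2-p_a^2}.
\]
Note that $E_a-E_0=p^2-p_a^2$ and $m_a-m_0=\mu_a-p+\theta$. Since
$\langle\Phi\rangle$ does not depend on $E_0$, Eq.~(\ref{I1}) with $F=\Phi$
gives
\begin{equation}\label{E0}
\langle\theta\Phi\rangle+\sum_a
\frac{\langle(\mu_a-p+\theta)\,\partial_a\Phi\rangle}{p^2-p_a^2}
=\big(p+h-\Omega(E_0)\big)\langle\Phi\rangle .
\end{equation}
Next take $F=\Phi/\theta$. The total derivative of $\langle F\rangle$ in $p$ is
$-\langle\partial_0F\rangle-2p\,\partial\langle F\rangle/\partial E_0$. Use
(\ref{I2}) for the first term and (\ref{I1}) for the second. With
$m_0^2+E_0-2pm_0=g-2p^2+\theta(\theta-2h)$, the result is
\begin{equation}\label{E1}
\Big(\frac d{dp}+\ell(p)\Big)\Big\langle\frac\Phi\theta\Big\rangle
=\langle(\theta-2h)\Phi\rangle+\sum_a\frac1{p^2-p_a^2}
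\Big\langle\frac{(\mu_a+\theta)^2-p_a^2}\theta\,\partial_a\Phi\Big\rangle .
\end{equation}
By (\ref{eigen}), the terms on the right that contain $1/\theta$ add up to
$-(s'/s)\langle\Phi/\theta\rangle$. The terms linear in $\theta$ are removed by
(\ref{E0}). Using $p-\Omega(E_0)=(\ell(p)+g)/2p$, we arrive at
\begin{equation}\label{ODE}
\Big(\frac d{dp}+\ell(p)\Big)\frac{s(p)\langle r(p)\Phi\rangle}p={\cal R}(p),
\qquad
{\cal R}(p)=\Big[\Big(\frac gp-2h\Big)s-\Big(\frac sp\Big)'\Big]\langle\Phi\rangle
+2s\sum_a\frac{\langle(\mu_a+p)\,\partial_a\Phi\rangle}{p^2-p_a^2}.
\end{equation}
The variable $m_0$ has disappeared from the right-hand side, so ${\cal R}$ is a
rational function of $p$.

We now find its partial fractions. At infinity ${\cal R}\to-2h\langle\Phi\rangle$.
At $p=0$ its principal part is $(-1)^n(p^{-2}+g/p)\langle\Phi\rangle$. There are
no poles at $p=p_a$, because $s$ vanishes there.

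If $\Phi_*=\delta(r(z))$, there are no poles at $p=z,z^*$ either. Let
$\delta_\epsilon$ be the uniform probability density on the disc of radius
$\epsilon$ about zero. Then $\langle r(p)\Phi\rangle$ is the limit of the same
average with $\delta_\epsilon(r(z))$ in place of $\Phi_*$. These averages are
analytic in $p,p_1,\ldots,p_n\in D$, and are bounded by a constant times the
product of the bounds (\ref{bound}). They are $O(\epsilon)$ at $p=z,z^*$. By
Vitali's theorem the limit extends analytically, obeys the same bound and
vanishes at $p=z,z^*$. So the left-hand side of (\ref{ODE}) is regular at these
two points.

The poles at $p=-p_a$, $1\le a\le n$, remain. Take $a=1$ and write
\[
\Phi=r_1\Phi_1,\qquad r_1=\frac{2p_1}{\theta_1}-1,\qquad
\theta_1=p_1-\mu_1,\qquad s=\frac{p-p_1}{p+p_1}\,s_1 .
\]
Then $\partial_1r_1=2p_1/\theta_1^2$ and $\mu_1+p=(p+p_1)-\theta_1$. Expanding
(\ref{ODE}) at $-p_1$, we find the principal part
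$s_1(-p_1)\,[\,C_2(p+p_1)^{-2}+C_1(p+p_1)^{-1}]$, where
\begin{align*}
C_2&=2\langle r_1\Phi_1\rangle-4p_1\langle\Phi_1/\theta_1\rangle
=-2\langle\Phi_1\rangle,\qquad\quad
C_1=(2g+4hp_1)\langle r_1\Phi_1\rangle+4p_1W,\\
W&=\Big\langle\frac{\Phi_1}{\theta_1^2}\Big\rangle-\sum_{a\ne1}
\frac{\langle2p_a\Phi_1/\theta_1+(\mu_a-p_1)\,r_1\,\partial_a\Phi_1\rangle}{p_1^2-p_a^2}.
\end{align*}
Express $\langle\Phi_1/\theta_1^2\rangle$ by (\ref{I2}) with $c=1$ and
$F=\Phi_1/\theta_1$, using
$m_1^2+E_1=g+2hp_1-2(p_1+h)\theta_1+\theta_1^2$. In the resulting sum over $a$,
the coefficient of $1/\theta_1$ in the numerator is
\[
\big[p_1^2-p_a^2+(\mu_a-p_1)^2+2p_1(\mu_a-p_1)\big]\partial_a\Phi_1+2p_a\Phi_1 ,
\]
which vanishes by (\ref{eigen}). Hence
\[
W=-(g+2hp_1)\Big\langle\frac{\Phi_1}{\theta_1}\Big\rangle
+2(p_1+h)\langle\Phi_1\rangle-\langle\theta_1\Phi_1\rangle
-\sum_{a\ne1}\frac{\langle(\mu_a-p_1+\theta_1)\,\partial_a\Phi_1\rangle}{p_1^2-p_a^2}.
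\]
By (\ref{E0}) for $p_1$ and $\Phi_1$, the last two terms add up to
$-(p_1+h-\Omega(E_1))\langle\Phi_1\rangle$. The terms with
$\langle\Phi_1/\theta_1\rangle$ cancel in $C_1$, and we are left with
\[
C_1=\big(4p_1^2-2g+4p_1\Omega(E_1)\big)\langle\Phi_1\rangle
=2\ell(-p_1)\,\langle\Phi_1\rangle .
\]
Both coefficients are thus multiples of the lower moment $\langle\Phi_1\rangle$.

Let $B_*=1$ if $\Phi_*=1$, and $B_*=B_z$ if $\Phi_*=\delta(r(z))$. Define
\[
\Psi_n(p_1,\ldots,p_n)=\prod_{1\le a<b\le n}\frac{p_a-p_b}{p_a+p_b}\;
\Big\langle\Phi_*\prod_{a=1}^n\frac{r(p_a)}{B_*(p_a)}\Big\rangle,
\]
and let $\Psi_{n-1}^{(a)}$ be the same quantity with $p_a$ omitted. The extra
labels contribute the factor $1/B_*(p)=B_*(-p)$ to $s(p)$. Therefore
\[
s_a(-p_a)=B_*(p_a)\prod_{b\le n,\;b\ne a}\frac{p_a+p_b}{p_a-p_b}.
\]
Multiply (\ref{ODE}) by $\alpha(p)$ and integrate along the path used in
(\ref{K}). There is no contribution from infinity, by (\ref{bound}) and the
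decay of $\alpha$. The partial fraction expansion of ${\cal R}$ then gives
\begin{equation}\label{rec}
\Psi_{n+1}(p,p_1,\ldots,p_n)=\sum_{a=1}^n(-1)^{a-1}
\big[K(p,p_a)-\phi_-(p)\phi_+(p_a)\big]\Psi_{n-1}^{(a)}+\phi_\pm(p)\,\Psi_n ,
\end{equation}
with the upper sign for even $n$ and the lower sign for odd $n$. By analyticity
this extends to all points of $D$.

For $\Phi_*=1$ we have $\Psi_0=1$, and (\ref{rec}) gives $\Psi_1=\phi_+$ and
$\Psi_2=K$. In particular $K$ is antisymmetric. Suppose that (\ref{res1}) holds
up to order $n$, and consider
$\Sigma=\sum_{a=1}^n(-1)^{a-1}\phi_+(p_a)\Psi^{(a)}_{n-1}$. For odd $n$,
$\Sigma$ is the expansion of the bordered Pfaffian $\Psi_n$ along its last
column, so the terms with $\phi_-(p)$ cancel in (\ref{rec}). For even $n$,
expanding each $\Psi_{n-1}^{(a)}$ along its last column shows that the terms of
$\Sigma$ cancel in pairs. In both cases (\ref{rec}) becomes the first-row
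expansion of the Pfaffian claimed for $\Psi_{n+1}$. This proves (\ref{res1}).

For $\Phi_*=\delta(r(z))$ the linear recursion (\ref{rec}) is the same, and only
$\Psi_0$ changes. Hence
\begin{equation}\label{palm1}
\big\langle\delta(r(z))\,G(r)\big\rangle
=\big\langle\delta(r(z))\big\rangle\,\big\langle G(B_zr)\big\rangle
\end{equation}
whenever $G$ is a polynomial in values of $r$ and their conjugates at points
other than $z$. These values are bounded, so their moments determine their law.
Thus (\ref{palm1}) is an identity between continuous densities. For distinct
$z,p_1,\ldots,p_n\in Q$ it reads
\[
\rho_{z,p_1,\ldots,p_n}(0,r_1,\ldots,r_n)
=\frac{\rho_z(0)}{\prod_{a=1}^n|B_z(p_a)|^2}\;
\rho_{p_1,\ldots,p_n}\Big(\frac{r_1}{B_z(p_1)},\ldots,\frac{r_n}{B_z(p_n)}\Big).
\]
Iterating it, we obtain for distinct $z_1,\ldots,z_n\in Q$
\begin{equation}\label{palm2}
\lim_{\epsilon\to0}\Big\langle G(r)\prod_j\delta_\epsilon(r(z_j))\Big\rangle
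=\frac{\prod_j\rho_{z_j}(0)}{\prod_{j<l}|B_{z_j}(z_l)|^2}\;\big\langle G(Br)\big\rangle .
\end{equation}
The analytic functions on $Q$ obeying (\ref{bound}) form a compact set, which
contains $Br$ because $|B|\le1$. By the Stone--Weierstrass theorem,
(\ref{palm2}) extends from polynomials to all continuous functionals $G$ on
this set.

It remains to count zeros, by the Kac--Rice argument. On a compact subset of
$Q$, the derivative $r''$ has a deterministic bound. A multiple zero there
would force $|r|<\epsilon$ on an area at least of order $\epsilon$. But the
mean area on which $|r|<\epsilon$ is $O(\epsilon^2)$, since $\rho$ is bounded.
So the zeros are almost surely simple.

Let $G(z_1,\ldots,z_n;r)$ be continuous, and let it vanish unless the $z_j$ lie
in given disjoint closed discs in $Q$. By a change of variables,
\[
I_\epsilon=\int G(z_1,\ldots,z_n;r)\prod_j\delta_\epsilon(r(z_j))\,|r'(z_j)|^2\,d^2z_j
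\]
converges almost surely to the sum on the left of (\ref{res5}). Moreover
$|I_\epsilon|\le\sup|G|\prod_jn_j$, where $n_j$ is the number of solutions of
$r=\xi$ in the $j$th disc, averaged over $|\xi|<\epsilon$. By Jensen's formula
and (\ref{bound}), the number of solutions is at most
$C(1+|\ln|r(z^0)-\xi||)$, where $z^0$ is the centre of the disc. All moments of
this quantity are bounded uniformly for $|\xi|\le1$, because $r(z^0)$ is
bounded and has a bounded density. So $I_\epsilon$ is uniformly integrable, and
its mean converges to the left-hand side of (\ref{res5}).

On the other hand, the limit of $\langle I_\epsilon\rangle$ can be computed from
(\ref{palm2}) by dominated convergence. We have
\begin{equation}\label{der}
(Br)'(z_j)=r(z_j)\,B_{z_j}'(z_j)\prod_{l\ne j}B_{z_l}(z_j),\qquad
B_z'(z)=\frac{ik}{2\gamma z},\qquad |B_{z_l}(z_j)|=|B_{z_j}(z_l)|,
\end{equation}
and $\rho_z(0)|B_z'(z)|^2=kw(z)/\gamma$ by (\ref{zero}). This proves
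(\ref{res5}) for such $G$. Both sides define measures, so it holds for all
measurable $G\ge0$ and for all integrable $G$.

The remaining results follow by substitution. If $G$ does not depend on $r$,
then (\ref{res5}) gives
\[
R_n=\prod_j\frac{k_j}{\gamma_j}w(z_j)\prod_{j<l}|B_{z_j}(z_l)|^2\;
\Big\langle\prod_jr(z_j)\,r(z_j^*)\Big\rangle .
\]
For the $2n$ points $z_1,z_1^*,\ldots,z_n,z_n^*$, the prefactor in (\ref{res1})
equals $\prod_j(ik_j/\gamma_j)\prod_{j<l}|B_{z_j}(z_l)|^2$. This proves
(\ref{res2}). By (\ref{bound}), $R_n\le C^n$ on compact sets, so the
correlation functions determine the process. Inserting (\ref{residue}) and
(\ref{der}) into (\ref{res5}) with $n=1$ gives (\ref{res4}) and the formula for
$O(z)$. With $n=2$ it gives
\[
O(z_1,z_2)=\frac{4z_1z_2^*\,w(z_1)w(z_2)}{(z_1+z_2^*)^2}\,
\frac{B_{z_1}(z_2)}{B_{z_2}(z_1)}\,\big\langle r(z_1^*)\,r(z_2)\big\rangle,\qquad
\frac{B_{z_1}(z_2)}{B_{z_2}(z_1)}
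=\frac{z_1^*-z_2}{z_1^*+z_2}\;\frac{z_1+z_2^*}{z_1-z_2^*}.
\]
Equation (\ref{res1}) for two points now completes the proof of (\ref{res3}).

To summarise, the complex resonances of the single-channel white-noise
half-line form a Pfaffian process at every disorder strength. Its kernel is the
two-energy correlator of the reflection amplitude, up to explicit factors, and
the same kernel gives the off-diagonal overlaps of the resonant states. Several
questions remain open. We do not know whether the Pfaffian structure persists
for the multichannel model of Ref.~\onlinecite{F26}, and we have not treated
the bound and antibound states. The proof also relies on the medium being
semi-infinite. It therefore says nothing about the narrowest resonance of a
sample whose length is comparable to the localisation length, the quantity
whose ergodic counterpart was computed in Ref.~\onlinecite{FM}.

\begin{thebibliography}{99}
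\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko,
{\it Phys. Rev. Lett.} {\bf 83} (1999), 65
\bibitem{FM} Y. V. Fyodorov and B. Mehlig,
{\it Phys. Rev. E} {\bf 66} (2002), 045202(R)
\bibitem{CM} J. T. Chalker and B. Mehlig,
{\it Phys. Rev. Lett.} {\bf 81} (1998), 3367
\bibitem{Schom} H. Schomerus, K. M. Frahm, M. Patra and C. W. J. Beenakker,
{\it Physica A} {\bf 278} (2000), 469
\bibitem{FO} Y. V. Fyodorov and M. Osman,
{\it J. Phys. A} {\bf 55} (2022), 224013
\bibitem{FL} H. L. Frisch and S. P. Lloyd, {\it Phys. Rev.} {\bf 120} (1960), 1175;
B. I. Halperin, {\it Phys. Rev.} {\bf 139} (1965), A104. The identity
$\mbox{Ai}^2(x)+\mbox{Bi}^2(x)=\pi^{-3/2}\int_0^\infty y^{-1/2}e^{xy-y^3/12}dy$
is listed in Sec.~9.11 of the NIST Digital Library of Mathematical Functions.
\bibitem{TF} M. Titov and Y. V. Fyodorov,
{\it Phys. Rev. B} {\bf 61} (2000), R2444
\bibitem{KS} H. Kunz and B. Shapiro,
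{\it Phys. Rev. B} {\bf 77} (2008), 054203
\bibitem{Fein} J. Feinberg, arXiv:0904.1872
\bibitem{FMe} Y. V. Fyodorov and J. Meibohm, arXiv:2511.13574;
Y. V. Fyodorov, arXiv:2608.15562
\bibitem{FST} Y. V. Fyodorov, M. A. Skvortsov and K. S. Tikhonov, arXiv:2211.03376
\bibitem{F26} Y. V. Fyodorov, arXiv:2611.21067
\bibitem{Klopp} F. Klopp, {\it Anal. PDE} {\bf 9} (2016), 259; arXiv:1210.1000
\bibitem{Zel} Ya. B. Zel'dovich, {\it Sov. Phys. JETP} {\bf 12} (1961), 542
\bibitem{MS} P. J. Forrester, {\it J. Stat. Mech.} (2010), P12018;
S. Matsumoto and T. Shirai, {\it Electron. J. Probab.} {\bf 18} (2013), no.~49
\bibitem{PV} Y. Peres and B. Vir\'ag, {\it Acta Math.} {\bf 194} (2005), 1
\bibitem{Kozhan} R. Kozhan, arXiv:1801.05749
\bibitem{EGNT} J. Eckhardt, F. Gesztesy, R. Nichols and G. Teschl,
{\it Opuscula Math.} {\bf 33} (2013), 467
\bibitem{DS} T. K. Duy and T. Shirai,
{\it Electron. Commun. Probab.} {\bf 20} (2015), no.~68
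\bibitem{CR} D. M. Cifarelli and E. Regazzini,
{\it Ann. Statist.} {\bf 18} (1990), 429
\bibitem{Moser} J. Moser, ``Geometry of quadrics and spectral theory'', in
{\em The Chern Symposium 1979} (Springer, New York, 1980)
\bibitem{EK} S. N. Ethier and T. G. Kurtz, {\em Markov Processes:
Characterization and Convergence} (Wiley, New York, 1986), Theorem 4.9.17
\end{thebibliography}
\end{document}
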